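\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mml}{\ensuremath{\mu\mathsf{GML}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\netw}{\mathcal{N}}
\newcommand{\hlt}{\mathit{hlt}}
\newcommand{\outp}{\mathit{out}}
\newcommand{\bok}{b_{\mathit{ok}}}
\newcommand{\bmsg}{b_{\mathit{msg}}}
\newcommand{\eval}{\mathit{Eval}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}

\title{Halting Recurrent GNNs and the Graded $\mu$-Calculus beyond ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
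\maketitle

\begin{abstract}
Recurrent graph neural networks (GNNs) with sum aggregation, ReLU activation
and a global halting condition express the whole graded modal $\mu$-calculus,
by a theorem of Bollen, Van den Bussche, Vansummeren and Virtema. We ask how
far the assumption on the activation function can be relaxed, and give exact
answers for two large classes. For \emph{tame} activations, which include
sigmoid, $\tanh$, softplus, GELU and all polynomials, the theorem holds if and
only if the activation is not affine. In contrast, fixed-depth GNNs with
sigmoid, $\tanh$ or polynomial activation are known to miss even some
fixpoint-free formulas. For bounded, uniformly continuous activations that are
curved somewhere, we identify a single obstruction, called \emph{aliasing}. It
affects every periodic activation, and it leaves a halting GNN unable even to
recognise the nodes without successors. The polynomial halting guarantee
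survives for all the activations named above. Our networks use real parameters
and exact arithmetic, and are given neither the size nor the degree of the
graph.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A graph neural network (GNN) keeps a vector of real numbers at each node of a
graph. In every round, a node adds up the vectors of its neighbours and feeds
the sum, together with its own vector, to a feedforward network. A
\emph{fixed-depth} GNN does this a constant number of times, and a
\emph{recurrent} GNN continues until some condition is met. Reading one bit from
each final vector turns the GNN into a node classifier.

Logic is the standard yardstick for the classifiers obtained in this way.
Fixed-depth GNNs express graded modal logic \cite{barcelo}. Bollen et
al.~\cite{bollen} extended this to the graded $\mu$-calculus \mml, using
recurrent GNNs that stop as soon as a halting coordinate is positive at all
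nodes. Their GNNs do not know the size of the graph, and they halt within
polynomially many rounds.

Both results depend on ReLU or its truncated variant, with which a network can
produce bits that are exactly $0$ or $1$. Exactness matters because degrees are
unbounded: a tiny error, summed over enough neighbours, outweighs one true
neighbour. At fixed depth the problem is real. With sigmoid, $\tanh$ or
polynomial activation, some formulas of graded modal logic cannot be expressed
with a constant margin \cite{khalife,ktc}. One might therefore expect the
theorem of Bollen et al.\ to be special to ReLU-like activations.

We show that the halting mechanism removes most of this dependence, and we
locate what remains. Call an activation function \emph{adequate} if the theorem
of Bollen et al.\ holds with that function in place of ReLU. With the terms
defined in Section~\ref{sec:activations}, our results are as follows.
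\begin{enumerate}
\item A \emph{tame} activation is adequate if and only if it is not affine.
  Sigmoid, $\tanh$, $\arctan$, softplus, GELU, SiLU, ELU, the exponential and
  all polynomials are tame.
\item A bounded, uniformly continuous, \emph{curved} activation is adequate if
  and only if it does not \emph{alias}. If it does alias, as $\sin$ does, then
  not even $\Box\bot$ is expressible. Within this class, expressing one trivial
  formula is thus equivalent to expressing all of \mml.
\item For the adequate activations above that are uniformly continuous or
  polynomial, $O(n^d\log n)$ rounds suffice on graphs with $n$ nodes, where
  $d\geq1$ bounds the nesting depth of fixpoints. For polynomial activations,
  the formula $\Box\Diamond p$ takes $\Theta(\log\Delta)$ rounds on graphs of
  out-degree $\Delta$, whereas ReLU needs only a constant number.
\end{enumerate}
The positive results have a cost. The networks of Bollen et al.\ compute with
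integers. Ours make full use of the real parameters that their model permits:
finitely many initial values encode a fixed infinite sequence of instructions,
which is the same for all graphs. The lower bounds allow arbitrary real
parameters as well.

The difficulty is not the simulation of one recurrent network by another. If
the degree is bounded in advance, every curved activation works, including
$\sin$ (Remark~\ref{rem:bounded}). With unbounded degree, the sums leave any
region in which we control the network, and the features may then take
arbitrary values. The GNN must not halt on such values, and it must be able to
recover from them.

Our proof has three steps. We first unroll the counting algorithm of Bollen et
al.\ into a sequence of instructions on bits. We then show that a curved
activation computes monomials with small \emph{relative} error, and that this
suffices to play back any such sequence. Finally, we run the sequence in epochs
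with a growing budget for the degree. A node whose degree exceeds the budget
may corrupt the computation, but it also vetoes halting, and the next epoch
erases the damage. Because halting is global, one veto protects all nodes.

After a discussion of earlier work in Section~\ref{sec:related} and
preliminaries in Section~\ref{sec:prelim}, Section~\ref{sec:activations}
defines the classes of activations and proves the lower bounds.
Section~\ref{sec:main} contains the construction and the two classifications,
and Section~\ref{sec:conclusion} lists what is left open. Two special cases are
treated in the Appendix.

\section{Related work}
\label{sec:related}

The closest work is that of Bollen et al.~\cite{bollen}, whose model and
counting algorithm we use. Bollen and Vansummeren~\cite{converging} later
obtained ReLU GNNs for \mml\ that converge on undirected graphs. Rosenbluth and
Grohe~\cite{rosenbluth} proved that recurrent ReLU GNNs that are given the
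graph size compute every computable function invariant under colour refinement.
Other studies of recurrent GNNs allow arbitrary combination functions
\cite{pflueger,ahvonen}, use floating-point numbers with truncated ReLU
\cite{ahvonen}, or compare GNNs with arithmetic circuits \cite{barlag}. The
recent survey of Kuusisto and Lutz~\cite{survey} states the inclusion of \mml\
for ReLU. We know of no earlier translation of \mml\ into halting GNNs with a
smooth activation, nor of a non-affine activation for which such a translation
was shown to be impossible.

More is known at fixed depth. With max aggregation, every continuous
non-polynomial activation captures modal logic, by an approximation argument
that does not carry over to sums \cite[Theorem~10]{survey}. For sums,
Khalife~\cite{khalife} ruled out polynomial and rational activations, and
Khalife and Tonelli-Cueto~\cite{ktc} ruled out a class of bounded activations
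containing sigmoid and $\tanh$. These results require a constant margin between
accepted and rejected nodes, and the outputs of our GNNs have such a margin.
Khalife and Tonelli-Cueto also express graded modal logic up to a given degree,
with networks whose size grows with that degree. They do so by iterating a map
that has $0$ and $1$ as attracting fixed points. We borrow this idea and carry
it out over time.

For recurrent networks without a graph, Kilian and Siegelmann~\cite{kilian}
proved that sigmoidal activations are Turing universal. Unbounded sums do not
arise in that setting. We also use several known devices: finite differences
for the identity and the product \cite{lin,kidger}, a real number that stores
an infinite sequence \cite{siegelmann}, and the interval-covering argument for
orbits with a prescribed itinerary \cite{liyorke}. Our treatment of polynomials
is inspired by the anti-integrable limit of Aubry and Abramovici~\cite{aubry}.

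\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Graphs.}
Fix a finite nonempty set $\mathbb{P}$ of propositions. Graphs are finite and
directed, and each node is labeled by a subset of $\mathbb{P}$. The
\emph{neighbours} of a node are its out-neighbours, and its \emph{degree} is
their number. The degree of a graph is the largest degree of a node. A
\emph{node classifier} selects a set of nodes in every graph.

\medskip
\noindent\textbf{Graded modal $\mu$-calculus.}
The formulas of \mml\ are generated by
\[
\varphi ::= p \mid \neg p \mid X \mid \varphi\wedge\varphi \mid
\varphi\vee\varphi \mid \Diamond_i\varphi \mid \Box_i\varphi \mid
\mu X.\varphi \mid \nu X.\varphi ,
\]
where $p\in\mathbb{P}$, $X$ is a variable, and $i\geq1$ is a \emph{grade}. The
formula $\Diamond_i\varphi$ holds at a node if at least $i$ neighbours satisfy
$\varphi$, and $\Box_i\varphi$ holds if fewer than $i$ neighbours falsify
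$\varphi$. We omit the grade $1$ and write $\bot$ for $p\wedge\neg p$. The
binders $\mu$ and $\nu$ denote least and greatest fixpoints. On a graph with
$n$ nodes these are reached within $n$ iterations, starting from the empty and
the full node set respectively. We write $\sem{\varphi}_V$ for the set of nodes
that satisfy $\varphi$ under a valuation $V$. We assume that no variable is
bound twice. A sentence defines a node classifier.

\medskip
\noindent\textbf{Networks.}
An \emph{activation} is a continuous function $\sigma\colon\reals\to\reals$. A
\emph{$\sigma$-network of depth $\ell\geq1$} is a map
\[ A_{\ell}\circ\sigma\circ A_{\ell-1}\circ\dots\circ\sigma\circ A_0, \]
where the $A_i$ are affine maps with real coefficients and $\sigma$ acts on each
coordinate. Networks can be composed. Networks of equal depth can be run in
parallel and combined linearly.

\medskip
\noindent\textbf{Halting GNNs.}
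The next definition is that of a simple recurrent GNN in \cite{bollen}, with
$\sigma$ in place of ReLU.

\begin{definition}
A \emph{$\sigma$-GNN} $\netw$ of dimension $D$ consists of an initial vector in
$\reals^D$ for each label, a $\sigma$-network
$\Phi\colon\reals^{2D}\to\reals^D$, and two coordinates $\hlt$ and $\outp$. On
a graph, $H_0(v)$ is the initial vector for the label of $v$, and
\[ H_{t+1}(v)=\Phi\Bigl(H_t(v),\ \sum_{w\text{ neighbour of }v}H_t(w)\Bigr). \]
The run \emph{halts} at the first time $t$ at which $\hlt>0$ at all nodes. It
then \emph{accepts} the nodes with $\outp>0$. The GNN is \emph{halting} if its
run halts on every graph, in which case it defines a node classifier.
\end{definition}

An activation $\sigma$ is \emph{adequate} if the classifier of every \mml\
sentence is defined by a halting $\sigma$-GNN. The main theorem of
\cite{bollen} says that ReLU is adequate.

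\section{Activation functions and their limits}
\label{sec:activations}

This section introduces the properties that decide adequacy and proves the
negative results.

\begin{definition}
\label{def:activations}
Let $\sigma$ be an activation.
\begin{itemize}
\item It is \emph{curved} if, on some open interval, it is twice continuously
  differentiable and not affine.
\item It is \emph{tame} if it is twice continuously differentiable outside a
  finite set and, for each $b$, the function $\sigma(b+x)+\sigma(b-x)$ has a
  limit in $[-\infty,\infty]$ as $x\to\infty$.
\item It \emph{has a peak} if some $\sigma$-network $\beta\colon\reals\to\reals$
  satisfies $\beta(0)>0$ and $\beta(x)\leq0$ for all $|x|\geq1$.
\item It \emph{aliases} if, for every $\eps>0$ and every finite list of pairs
  $(w_i,b_i)$ of reals, there is a real $x\geq1$ with
  $|\sigma(b_i+w_ix)-\sigma(b_i)|<\eps$ for all $i$.
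\end{itemize}
\end{definition}

Aliasing means that any finite set of neurons nearly confuses $0$ with some
large input. Periodic activations alias, by Dirichlet's theorem on simultaneous
approximation. So do activations that are almost periodic in the sense of Bohr,
since finitely many such functions have arbitrarily large common
$\eps$-almost periods. Tameness is immediate for the functions listed in the
Introduction. For instance, the limit is $0$ for $\tanh$ and $\infty$ for GELU.

\medskip
\noindent\textbf{Peaks.}
A peak is the only global property of $\sigma$ that our construction needs for
its correctness.

\begin{lemma}
\label{lem:peak-exists}
An activation has a peak if it is (a) tame and not affine, or (b) bounded,
curved and not aliasing.
\end{lemma}
\begin{proof}
(a) A continuous function with $\sigma(b+x)+\sigma(b-x)=2\sigma(b)$ for all $b$
and $x$ is affine. So for some $b$ the even function
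$E(x)=\sigma(b+x)+\sigma(b-x)$ is not constant. It has the same limit
$E_\infty$ at both ends. Choose $x_0$ with $E(x_0)\neq E_\infty$. After negating
$E$ if necessary, there is a real $\lambda$ with $E_\infty<\lambda<E(x_0)$.
Then $E(x_0+Mx)-\lambda$ is a peak for large $M$.

(b) Let $\eps$ and the pairs $(w_i,b_i)$ witness that $\sigma$ does not alias.
The vector $\pi(x)$ with the entries $\sigma(b_i\pm w_ix)-\sigma(b_i)$ is a
bounded $\sigma$-network. It satisfies $\pi(0)=0$, and $\|\pi(x)\|\geq\eps$ for
$|x|\geq1$. Compose it with a network that is within $\eps/4$ of
$\eps/2-\|\cdot\|$ on a cube containing the range of $\pi$. Such a network
exists by Lemma~\ref{lem:terms} below, applied with $m=1$.
\end{proof}

A network cannot in general be deepened without changing its behaviour on large
inputs. Peaks can, and with a tolerance that does not depend on the depth.

\begin{lemma}
\label{lem:peak-normal}
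If $\sigma$ has a peak, then there is $\gamma\in(0,\frac1{10}]$ such that
$\sigma$-networks $\beta$ of arbitrarily large depth satisfy
\begin{equation}
\label{eq:peak}
\beta\leq1\text{ on }\reals,\qquad
\beta\geq1-\gamma\text{ on }[-\gamma,\gamma],\qquad
\beta\leq0\text{ outside }(-1,1).
\end{equation}
\end{lemma}
\begin{proof}
Let $\beta_0$ be a peak. For small $h\in(0,1]$, the function
$\beta_1(x)=\int_0^h\beta_0(x+t)\,dt$ is differentiable, positive at $0$, and
nonpositive for $|x|\geq2$. It therefore attains its maximum at some
$x_0\in(-2,2)$. The function $\beta_2(x)=\beta_1(x_0+4x)/\beta_1(x_0)$ has its
maximum $1$ at $0$, where its derivative vanishes. Hence $\beta_2\geq1-\gamma/2$
on $[-\gamma,\gamma]$ for some $\gamma\in(0,\frac1{10}]$.

Replace the integral in the numerator of $\beta_2$ by a fine Riemann sum. The
result is a $\sigma$-network that is nonpositive outside $(-1,1)$ and uniformly
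close to $\beta_2$ on $[-1,1]$. Divided by its maximum, it satisfies
\eqref{eq:peak}. Finally, if $\beta$ satisfies \eqref{eq:peak}, then so does
$\beta(1-\beta(x))$, which has twice the depth.
\end{proof}

\noindent\textbf{Affine activations.}
These fail by convexity.

\begin{proposition}
\label{prop:affine}
If $\sigma$ is affine, no halting $\sigma$-GNN defines
$\Diamond p\wedge\Diamond\neg p$.
\end{proposition}
\begin{proof}
Take the disjoint union of three stars with equally labeled roots. Each root
has edges to two leaves, labeled $\{p\},\{p\}$ in the first star,
$\emptyset,\emptyset$ in the second, and $\{p\},\emptyset$ in the third. Since
$\Phi$ is affine, the vector of the third root is at all times the average of
the vectors of the other two. If those are rejected when the run halts, so is
the third.
\end{proof}

\noindent\textbf{Aliasing activations.}
A \emph{copy} of a node is a new node with the same label and the same
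neighbours. Let $v$ be a node and $W$ a set of nodes of a graph $G$. The graph
$G[v,W,\Delta]$ extends $G$ by $\Delta$ copies of each node in $W$, and by a
copy $v'$ of $v$ that has additional edges to all those copies.

\begin{lemma}
\label{lem:padding}
Let $\sigma$ be uniformly continuous and aliasing, and let $\netw$ be a halting
$\sigma$-GNN that accepts $v$ in $G$. For every $W$ and every integer $c\geq1$
there is $\Delta\geq c$ such that $\netw$ accepts $v'$ in $G[v,W,\Delta]$.
\end{lemma}
\begin{proof}
We first show that the number $x$ in the definition of aliasing can be taken to
be an integer $\Delta\geq c$. Given $\eps$ and the pairs $(w_i,b_i)$, choose an
integer $Q\geq2$ such that $\sigma$ varies by less than $\eps/2$ on intervals of
length $c\max_i|w_i|/Q$. Apply the definition, with $\eps/2$, to all pairs
$(qcw_i,b_i)$ with $1\leq q\leq Q$, and let $x\geq1$ be the result. By
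Dirichlet's theorem there are $q\leq Q$ and an integer $m$ with
$|qx-m|\leq1/Q$. Here $m\geq1$. Then $\Delta=cm$ satisfies
$|\sigma(b_i+w_i\Delta)-\sigma(b_i)|<\eps$ for all $i$.

Let $\netw$ halt on $G$ at time $T$. In $G[v,W,\Delta]$ the old nodes have the
same vectors as in $G$, so the run does not halt before time $T$. Each copy of
a node $w\in W$ has the vectors of $w$. The sum received by $v'$ at time $t$ is
thus the sum received by $v$ plus $\Delta\sum_{w\in W}H_t(w)$. It follows that
the $i$-th neuron in the first layer of $\Phi$ receives at $v'$ the input
\[ b_{it}+w_{it}\Delta+l_i\bigl(H_t(v')-H_t(v)\bigr). \]
Here $b_{it}$ is its input at $v$, the map $l_i$ is linear, and none of
$b_{it}$, $w_{it}$, $l_i$ depends on $\Delta$.

By the first paragraph there is a sequence of integers $\Delta\geq c$ along
which $\sigma(b_{it}+w_{it}\Delta)\to\sigma(b_{it})$ for all $i$ and all $t<T$.
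We claim that $H_t(v')\to H_t(v)$ along this sequence, for all $t\leq T$. This
is clear for $t=0$. If it holds for some $t<T$, then by uniform continuity the
outputs of the first layer at $v'$ tend to those at $v$. The remaining layers
are continuous, so it holds for $t+1$.

At time $T$, both $\hlt$ and $\outp$ are positive at $v$. They are therefore
positive at $v'$ for some $\Delta$ in the sequence. For this $\Delta$ the run
halts at time $T$ and accepts $v'$.
\end{proof}

\begin{theorem}
\label{thm:alias}
Let $\sigma$ be uniformly continuous and aliasing. Then no halting $\sigma$-GNN
defines $\Box\bot$. Moreover, if an \mml\ sentence and its complement are both
defined by halting $\sigma$-GNNs, then the truth of the sentence at a node
depends only on the label of that node.
\end{theorem}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:padding} to a single node $v$ without
edges and $W=\{v\}$. The node $v'$ is accepted although it has neighbours.

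For the second claim, suppose that $\varphi$ is true at $v_1$ and false at
$v_2$, where $v_1$ and $v_2$ have the same label. Truth at a node depends only
on the nodes reachable from it, so we may assume that both lie in one graph $G$.
Let $W$ consist of the neighbours of $v_1$ and of $v_2$, and let $c\geq1$ bound
the grades in $\varphi$. Applied to the two GNNs, Lemma~\ref{lem:padding} gives
extensions of $G$ with a node $v_1'$ that satisfies $\varphi$ and a node $v_2'$
that does not. Add both extensions to $G$.

Partition the resulting graph as follows. Each $w\in W$ forms a class with its
copies, $\{v_1',v_2'\}$ is a class, and all other classes are singletons. Two
nodes in the same class have the same label, and their numbers of neighbours in
any given class are equal or both at least $c$. Hence every connective and
modality of $\varphi$ maps unions of classes to unions of classes. By iteration,
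so do the fixpoint operators. Thus $v_1'$ and $v_2'$ agree on $\varphi$, a
contradiction.
\end{proof}

\noindent\textbf{Waiting for the degree.}
With ReLU, a fixpoint-free sentence takes a constant number of rounds. Our GNNs
wait for a time that grows with the degree, and for polynomials this cannot be
avoided. We use the one-in-a-box theorem of Minsky and Papert~\cite{minsky}: if
a real polynomial is positive at a Boolean point exactly when
$\bigwedge_{i=1}^{m}\bigvee_{j=1}^{4m^2}x_{ij}$ holds, then its degree is at
least $m$.

\begin{proposition}
\label{prop:wait}
Let $\sigma$ be a polynomial. Every halting $\sigma$-GNN that defines
$\Box\Diamond p$ takes $\Omega(\log\Delta)$ rounds on some forest of depth two
and degree at most $\Delta$.
\end{proposition}
\begin{proof}
Let $m=\lfloor\sqrt{\Delta}/2\rfloor$. For each Boolean point $x$, take a tree
whose root has $m$ children with $4m^2$ leaves each. Leaf $j$ of child $i$ is
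labeled $\{p\}$ if $x_{ij}=1$, and all other labels are empty. Let the GNN halt
at time $T$ on the disjoint union of these trees.

The initial vectors are affine in $x$, and $\Phi$ is a polynomial map of degree
at most some constant $M\geq2$. So the coordinate $\outp$ of the root at time
$T$ is a polynomial in $x$ of degree at most $M^T$. It is positive exactly when
$\bigwedge_i\bigvee_jx_{ij}$ holds. Hence $M^T\geq m$.
\end{proof}

\section{From $\mu$-calculus to halting $\sigma$-GNNs}
\label{sec:main}

Our main positive result is the following.

\begin{theorem}
\label{thm:main}
Let $\sigma$ be a curved activation that has a peak. Then every \mml\ sentence
$\varphi$ is defined by a halting $\sigma$-GNN. If $\sigma$ is uniformly
continuous or a polynomial, the GNN can be chosen to halt within $O(n^d\log n)$
rounds on graphs with $n$ nodes, where $d\geq1$ bounds the nesting depth of
fixpoints in $\varphi$.
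\end{theorem}

Together with the lower bounds, it yields the two classifications.

\begin{corollary}
\label{cor:main}
\leavevmode
\begin{enumerate}
\item A tame activation is adequate if and only if it is not affine.
\item For a bounded, uniformly continuous, curved activation $\sigma$, the
  following are equivalent: $\sigma$ is adequate; some halting $\sigma$-GNN
  defines $\Box\bot$; $\sigma$ does not alias.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Affine activations are excluded by Proposition~\ref{prop:affine}. Any other
tame activation is either curved or piecewise affine with finitely many pieces.
In the first case Lemma~\ref{lem:peak-exists}(a) and Theorem~\ref{thm:main}
apply. The second case is Proposition~\ref{prop:pl} in the Appendix.

(2) The first statement implies the second trivially, and the second implies
the third by Theorem~\ref{thm:alias}. The third implies the first by
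Lemma~\ref{lem:peak-exists}(b) and Theorem~\ref{thm:main}.
\end{proof}

The rest of this section proves Theorem~\ref{thm:main}.
Section~\ref{sec:program} turns $\varphi$ into programs on bits,
Section~\ref{sec:tools} provides the analytic tools, and
Section~\ref{sec:implementing} builds the GNN. Throughout, $\varphi$ and $d$
are fixed, and $c\geq1$ bounds the grades in $\varphi$.

\subsection{The counting algorithm as a program on bits}
\label{sec:program}

The counting algorithm of \cite{bollen} iterates every fixpoint $k$ times and
records whether the iterations have become stable. Its control flow does not
depend on the graph, so it can be unrolled into a program without counters.

Each node has a bit $b_\alpha$ for every occurrence $\alpha$ of a subformula of
$\varphi$, a bit $b^X$ for every variable $X$, and two bits $\bmsg$ and $\bok$.
The \emph{count} of a node is the number of its neighbours with $\bmsg=1$. An
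\emph{instruction} is executed by all nodes at once. It sets one bit to a
Boolean function of the label, the bits, and the tests ``count $\geq i$'' for
$1\leq i\leq c$. For $k\geq1$ we define an instruction sequence $\eval_k(\alpha)$
by recursion.
\begin{itemize}
\item For a literal or a variable, set $b_\alpha$ from the label or from $b^X$.
\item For a conjunction or a disjunction, evaluate both parts and combine their
  bits into $b_\alpha$.
\item For $\Diamond_i\psi$, run $\eval_k(\psi)$, set $\bmsg:=b_\psi$, and set
  $b_\alpha:=[\text{count}\geq i]$.
\item For $\Box_i\psi$, run $\eval_k(\psi)$, set $\bmsg:=\neg b_\psi$, and set
  $b_\alpha:=[\text{count}<i]$.
\item For $\mu X.\psi$, set $b^X:=0$. Repeat ``$\eval_k(\psi)$; $b^X:=b_\psi$''
  exactly $k-1$ times. Then run $\eval_k(\psi)$ once more, set
  $\bok:=\bok\wedge[b^X=b_\psi]$, and set $b_\alpha:=b_\psi$. For $\nu X.\psi$,
  do the same starting from $b^X:=1$.
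\end{itemize}
The program $P_k$ is ``$\bok:=1$; $\eval_k(\varphi)$''. It has length $O(k^d)$,
and all the programs $P_k$ draw on one finite set of instructions. The next
lemma is the correctness of the counting algorithm, restated for these
programs.

\begin{lemma}
\label{lem:program}
Run $P_k$ on a graph with $n$ nodes, starting from arbitrary bits. If all nodes
end with $\bok=1$, then $b_\varphi$ ends as the truth value of $\varphi$ at every
node. If $k>n$, then all nodes end with $\bok=1$.
\end{lemma}
\begin{proof}
Assume that all nodes end with $\bok=1$, or that $k>n$. We show by induction on
$\alpha$ that each call of $\eval_k(\alpha)$ passes all its tests
$[b^X=b_\psi]$ and computes $\sem{\alpha}_V$, where $V$ is given by the bits
$b^X$ at the time of the call. Only fixpoints need an argument. By induction,
the $k$ calls of $\eval_k(\psi)$ compute the first $k$ true iterates. The final
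test compares the iterates $k-1$ and $k$. It succeeds under the first
assumption because $\bok$ never returns to $1$, and under the second because
$k-1\geq n$. So the last iterate is the fixpoint.
\end{proof}

\subsection{Relative errors and control lines}
\label{sec:tools}

Uniform approximation is too weak for our purposes, since we must compute with
numbers far below any fixed error. A curved activation gives more.

\begin{lemma}
\label{lem:terms}
Let $\sigma$ be curved, let $m$ be a monomial in $p$ variables (possibly $1$),
let $f\colon\reals^p\to\reals$ be continuous, and let $R,\eps>0$. For every
sufficiently large $\ell$ there is a $\sigma$-network $F$ of depth $\ell$ such
that
\begin{enumerate}
\item $|F(x)-m(x)f(x)|\leq\eps\,|m(x)|$ for all $x\in[-R,R]^p$, and
\item $F(x)=0$ for all $x\in\reals^p$ with $m(x)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
On some interval $\sigma''$ is continuous and has no zero. There $\sigma'$ is
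strictly monotone, so the interval contains a point $x_0$ with
$\sigma'(x_0)\neq0$. For $h>0$, consider the networks of depth one
\begin{align*}
\mathit{id}_h(x)&=\frac{\sigma(x_0+hx)-\sigma(x_0)}{h\,\sigma'(x_0)},\\
\mathit{mul}_h(x,y)&=\frac{\sigma(x_0+hx+hy)-\sigma(x_0+hx)-\sigma(x_0+hy)+\sigma(x_0)}
{h^2\sigma''(x_0)}.
\end{align*}
By the mean value theorem they equal $x(1+o(1))$ and $xy(1+o(1))$ as $h\to0$,
uniformly on bounded sets. Each is exactly $0$ when one of its arguments is $0$,
however large the other argument is.

A nonconstant monomial of degree at most $\ell$ can be computed in $\ell$ layers
that multiply some values and pass on the others. Using $\mathit{mul}_h$ and
$\mathit{id}_h$ for these operations gives a network of depth $\ell$. Its
relative error on the cube is $o(1)$, and it vanishes at every point of
$\reals^p$ where the monomial does.

By the Weierstrass theorem, some polynomial $\sum_jc_jm_j$ with monomials $m_j$
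is within $\eps/2$ of $f$ on the cube. Let $\ell$ be at least the degree of
every $mm_j$. Let $F$ be $\sum_jc_j\,mm_j$ with each nonconstant monomial $mm_j$
replaced by its network. Then (2) holds. On the cube the replacement adds an
error of at most $o(1)\,|m|\sum_j|c_jm_j|$, which is at most $\eps|m|/2$ for
small $h$.
\end{proof}

Next we store an infinite sequence of bits in one number. Let
$0<\eps\leq\frac1{100}$, and put
\[ C=4/\eps,\qquad \Lambda=2C,\qquad I_0=[0,\eps],\qquad I_1=[1-\eps,1+\eps]. \]

\begin{lemma}
\label{lem:lines}
Let $\Gamma$ be continuous with $|\Gamma(y)-Cy(1-y)|\leq\eps y$ on $[0,2]$. For
every sequence $w_0w_1\dots$ of bits there is $y_0$ such that the orbit
$y_{t+1}=\Gamma(y_t)$ satisfies $y_t\in I_{w_t}$ for all $t$. If $i\geq1$ and
$w_t=\dots=w_{t+i-1}=0$, then $y_t\leq2^{-i}$. If moreover $w_{t+i}=1$, then
$y_t\geq\Lambda^{-i}$.
\end{lemma}
\begin{proof}
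We have $\Gamma(0)=0$, $\Gamma(\eps)\geq2$, $\Gamma(1-\eps)\geq2$ and
$\Gamma(1+\eps)<0$. So both $\Gamma(I_0)$ and $\Gamma(I_1)$ contain
$I_0\cup I_1$. By choosing preimages backwards, we find for each $T$ a point
whose orbit is as required up to time $T$. These points form a decreasing
sequence of nonempty compact sets, and we take $y_0$ in the intersection.

On $I_0$ we have $2y\leq\Gamma(y)\leq(C+1)y$. The upper bound now follows from
$y_{t+i-1}\leq\frac12$. The lower bound follows from $y_{t+i}\geq1-\eps$ and
$C+1\leq(1-\eps)\Lambda$.
\end{proof}

We call a coordinate that evolves in this way a \emph{line}. It is \emph{on} at
time $t$ if $w_t=1$, and \emph{off} otherwise. Lines issue commands, and they
also supply small numbers: a line that is going to stay off for a long time is
already very close to $0$.

\subsection{Implementing the programs in a $\sigma$-GNN}
\label{sec:implementing}

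Let $\sigma$ be curved and have a peak. Take $\gamma$ from
Lemma~\ref{lem:peak-normal}, and fix $\eps=\min\{\gamma/6,\,1/(100c)\}$. Let
$\theta\colon\reals\to[0,1]$ be continuous, equal to $0$ on
$(-\infty,\frac14]$ and equal to $1$ on $[\frac34,\infty)$.

\medskip
\noindent\textbf{The coordinates.}
There is a line $y_\iota$ for each instruction $\iota$. There are seven further
lines: $z$ (reset), $s$ (send), $a$ (amplify), $u_1$ and $u_2$ (scale), $g$
(gauge) and $f$ (finish). All nodes start with the same values on the lines.
Each proposition $p$ has a coordinate $\lambda_p$, initialised to its truth
value. The remaining coordinates start at $0$. They are the program bits $b$,
three coordinates $x,e,r$, comparators $q_1,\dots,q_c$, and $\hlt$ and $\outp$.

A message is passed as follows. The sender copies $\bmsg$ into $x$, where an
approximate $0$ decays to a very small number. It emits $e\approx u_1u_2x$. The
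scale $u_1u_2$ is so small that the sum of these values over all neighbours
stays bounded. The receiver compares this sum with multiples of the reference
$r\approx u_1u_2$, and amplifies the differences in $q_1,\dots,q_c$.

\medskip
\noindent\textbf{The update.}
Let $\Sigma e$ and $\Sigma g$ denote the sums of $e$ and $g$ over the
neighbours. For each program bit $b$, consider the following Boolean function of
the lines $y_\iota$, the label, the bits and the $c$ tests. If exactly one
$y_\iota$ is on, it returns the value of $b$ after executing $\iota$. Otherwise
it returns $b$. Let $F_b$ be the multilinear extension of this function,
evaluated at the $\theta$-images of the corresponding coordinates, where $q_i$
stands for the test ``count $\geq i$''. Thus $F_b$ is continuous with values in
$[0,1]$, and it equals $\theta(b)$ when all the lines $y_\iota$ are off.

The update rules are the following, where $y$ ranges over all lines, a prime
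marks the next value, and $\theta(x)/x$ is read as $0$ at $x=0$.
\begin{align*}
y'&=\underline{y}\cdot C(1-y), \qquad
\lambda_p'=\theta(\lambda_p), \qquad
r'=\underline{u_1u_2},\\
b'&=\underline{z}\cdot F_b,\\
x'&=\underline{zs}\cdot\theta(\bmsg)
   +\underline{zx}\cdot(1-\theta(s))\,\theta(x)/x,\\
e'&=\underline{zu_1u_2x},\\
q_i'&=\underline{zaq_i}\cdot\frac{3}{\max(1,|q_i|)}
   +\underline{z\,\Sigma e}-\underline{zr}\cdot\bigl(i-\tfrac12\bigr),\\
\outp'&=\theta(b_\varphi)-\tfrac12,\\
\hlt'&=\beta(\Sigma g)+\beta(2\bok-2)+\beta(2f-2)-\tfrac52 .
\end{align*}
Every rule but the last is a sum of \emph{terms}, each consisting of an
underlined monomial and a continuous \emph{coefficient}. The rules for
$\lambda_p$ and $\outp$ are single terms with monomial $1$. We replace each term
by the network of Lemma~\ref{lem:terms} with $R=5$, taken in the variables that
occur in that term. We choose one large depth for all these networks and for a
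network $\beta$ that satisfies \eqref{eq:peak}. This defines the
$\sigma$-network $\Phi$. It has three properties.
\begin{itemize}
\item If the variables of a term lie in $[-5,5]$, the replacement only changes
  its coefficient by at most $\eps$.
\item The lines, the $\lambda_p$ and $r$ are not influenced by any other
  coordinate. So on every graph the lines follow Lemma~\ref{lem:lines} and agree
  at all nodes, and $\lambda_p$ stays within $\eps$ of its initial value.
\item The new values of the \emph{data} coordinates $b,x,e,q_i$ are $0$ whenever
  $z=0$, however large the other inputs are.
\end{itemize}

\noindent\textbf{The schedule.}
It remains to say when each line is on. Lemma~\ref{lem:lines} then provides the
initial values. Time is divided into epochs $j=1,2,\dots$, and epoch $j$ starts
at time $T_j$, with $T_1=0$. The \emph{budget} of epoch $j$ is $B=\Lambda^j$.
Let $J$ and $L$ be the least integers with
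\[ 2^{-J}\leq\eps/B \qquad\text{and}\qquad 2^{-L}<\Lambda^{-4J}/16 . \]
Then $j\leq J$, and $J$ and $L$ are at least $2$ and of order $O(j)$. Throughout
the epoch, $u_1$ is on at the times congruent to $0$ modulo $2J$, and $u_2$ at
the times congruent to $J$. The line $z$ is on, and every other line is off,
except as stated in the following three parts of the epoch.
\begin{enumerate}
\item \emph{Reset.} The line $z$ is off for $\rho_j\geq3$ rounds.
\item \emph{Execution.} For each instruction $\iota$ of $P_{2^j}$ in turn there
  is a \emph{block} of $2J+2L+2$ rounds. Counting from the start of the block,
  $s$ is on at time $0$, the line $a$ is on at the times $J+L+1,\dots,J+2L$, and
  $y_\iota$ is on at time $J+2L+1$.
\item \emph{Check.} This part consists of the times $t_j,\dots,t_j+2J$, where
  $t_j$ is the first time after the last block. The line $f$ is on at time
  $t_j$, and $g$ is on at time $t_j+j$.
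\end{enumerate}
The numbers $\rho_j$ are chosen by induction on $j$. Consider all graphs of
degree at most $B$ and all choices of initial vectors in $[0,2]^D$. Since $\Phi$
is continuous, the inputs it receives at the times $T_j$ and $T_j+1$ lie in a
cube. This cube does not depend on the later part of the schedule. On the cube
$\Phi$ is uniformly continuous, and its data outputs vanish for $z=0$. So there
is $\delta_j>0$ such that, on the cube,
\begin{equation}
\label{eq:reset}
0\leq z\leq\delta_j\quad\Longrightarrow\quad
\text{all data outputs have absolute value at most }1 .
\end{equation}
Let $\rho_j\geq3$ be least with $2^{1-\rho_j}\leq\delta_j$. If $\sigma$ is
uniformly continuous, then $\Phi$ is uniformly continuous on its whole domain.
In that case we take $\delta_j$, and hence $\rho_j$, independent of $j$.

Write $u=u_1u_2$, and let $T_j\leq t\leq t_j$. One of the two scale lines is off
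for the $J$ rounds starting at $t$, and each of them is on at some point within
$2J$ rounds. By Lemma~\ref{lem:lines}, at time $t$ we have
\begin{equation}
\label{eq:scale}
\Lambda^{-4J}\leq u\leq2^{1-J}\leq2\eps/B .
\end{equation}

\noindent\textbf{Correctness.}
We first show that an epoch with a sufficient budget recovers from whatever
happened before it. Call a time in epoch $j$ \emph{safe} if every node satisfies
$|b|\leq2$ for all bits, $|x|\leq2$, $|e|\leq1/(2B)$, and $|q_i|\leq5$ for all
$i$.

\begin{lemma}
\label{lem:safe}
On a graph of degree at most $B=\Lambda^j$, all times from $T_j+2$ to $t_j$ are
safe. At the start of the first block, all bits are within $3\eps$ of $0$.
\end{lemma}
\begin{proof}
At the times $T_j$ and $T_j+1$ we have $z\leq2^{1-\rho_j}\leq\delta_j$. By
\eqref{eq:reset}, all data coordinates have absolute value at most $1$ at the
times $T_j+1$ and $T_j+2$. The rule for $e$ involves only lines and $x$. By
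\eqref{eq:scale}, $|x|\leq2$ therefore implies
$|e'|\leq2(1+\eps)^2u\leq1/(2B)$. So $T_j+2$ is safe.

Now let $t$ be safe, with $T_j+2\leq t<t_j$. Then $|\Sigma e|\leq\frac12$, and
$0\leq r\leq3\eps$ by \eqref{eq:scale}. Hence the variables of all terms lie in
$[-5,5]$. We have already bounded $e'$, and $|b'|\leq z(1+\eps)\leq2$. Whether
$s$ is on or off, $|x'|\leq(1+\eps)((1+\eps)^2+2\eps)\leq2$. In the rule for
$q_i$, the first term has absolute value at most $(1+\eps)^2(3+5\eps)<4$. The
other two together contribute at most
$(1+\eps)(\frac{1+\eps}2+3\eps c)<1$. So $t+1$ is safe.

The last round of the reset is safe and has $z\leq\eps$. In that round
$|b'|\leq\eps(1+\eps)\leq3\eps$.
\end{proof}

The GNN \emph{represents} a Boolean assignment to the program bits if, at every
node, each coordinate $b$ is within $3\eps$ of its assigned value.

\begin{lemma}
\label{lem:block}
Consider a block of epoch $j$ on a graph of degree at most $B=\Lambda^j$. If the
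GNN represents an assignment at the start of the block, then after the block it
represents the result of executing the instruction of the block.
\end{lemma}
\begin{proof}
We count time from the start of the block. All times are safe by
Lemma~\ref{lem:safe}, and $z\in I_1$. Whenever $F_b\in\{0,1\}$, the new value
$b'$ is within $3\eps$ of $F_b$. Rounds in which all lines $y_\iota$ are off
therefore preserve the represented assignment. It suffices to show that at time
$J+2L+1$ we have $q_i\geq1$ if the count is at least $i$, and $q_i\leq-1$
otherwise.

\emph{Sending.} Fix a node, and let $m\in\{0,1\}$ be its represented value of
$\bmsg$. At time $0$ the line $s$ is on, so $x'=z(s(m\pm\eps)\pm2\eps)$, where
$\pm$ indicates an error of at most the stated size. This value is within
$6\eps$ of $m$. At the times $1,\dots,J+2L$, the line $s$ stays off for at least
$J$ rounds, so $s\leq2^{-J}$. If $m=1$, then $x'=z(s(1\pm\eps)+1\pm2\eps)$ is
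again within $6\eps$ of $1$. If $m=0$, both coefficients are $0$ up to the error
$\eps$, so
\[ |x'|\leq(1+\eps)\,\eps\,(s+|x|)\leq\tfrac12\max(2^{-J},|x|). \]
Hence, at the times $J,\dots,J+2L$, we have $|x-1|\leq6\eps$ if $m=1$ and
$|x|\leq2^{-J}\leq\eps/B$ if $m=0$.

\emph{Comparing.} Fix a node with count $N$ and a time $t$ with
$J+1\leq t\leq J+2L$. Let $u$ be the scale at time $t-1$. At time $t$ we have
$r=(1\pm\eps)u$. A neighbour with $m=1$ has $e=(1\pm9\eps)u$, and a neighbour
with $m=0$ has $|e|\leq2\eps u/B$. There are at most $B$ neighbours, so
\[ |\Sigma e-Nu|\leq(9N+2)\,\eps u
   \qquad\text{and}\qquad |\Sigma e|\leq(2N+1)\,u . \]
Call the sum of the last two terms in the rule for $q_i$ the \emph{drive}. It
equals
\[ z\bigl((1\pm\eps)\Sigma e-(i-\tfrac12\pm\eps)\,r\bigr)
   =zu\bigl(N-i+\tfrac12\pm(11N+i+4)\eps\bigr). \]
Put $\kappa=|N-i+\frac12|$. Then $\kappa\geq\frac12$ and $N\leq\kappa+c$, so
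\[ (11N+i+4)\eps\leq(11\kappa+16c)\eps\leq43c\kappa\eps\leq0.43\kappa . \]
The drive thus has the sign of $N-i+\frac12$, which we call the \emph{correct}
sign. Its absolute value is at least $u/4\geq\Lambda^{-4J}/4>4\cdot2^{-L}$.

\emph{Amplifying.} At time $J+1$ we have $a\leq2^{-L}$. The first term in the
rule for $q_i$ then has absolute value at most $4\cdot2^{-L}$, which is less
than the drive. So $q_i$ has the correct sign at time $J+2$. The coefficient of
the first term is at least $\frac35-\eps>0$, and $z,a\geq0$, so from then on
this term never opposes the drive. Consequently $q_i$ has the correct sign, and
$|q_i|\geq2^{-L}$, at the times $J+3,\dots,J+2L+1$. During the $L$ rounds in
which $a$ is on,
\[ |q_i'|\geq(1-\eps)^2(3-5\eps)\min(1,|q_i|)\geq2\min(1,|q_i|). \]
Therefore $|q_i|\geq1$ at time $J+2L+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ be a nonempty graph with $n$ nodes. We first show that the answer is
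correct whenever the run halts. Initially $\hlt=0$. Suppose that $\hlt>0$ at all
nodes at time $t+1$. Since $\beta\leq1$ on all of $\reals$, each of the three
values of $\beta$ in the rule for $\hlt$ is positive at time $t$, at every node.
By \eqref{eq:peak},
\[ f>\tfrac12,\qquad \Sigma g<1,\qquad \bok>\tfrac12 . \]
This step makes no assumption on the size of the data coordinates.

The first inequality shows that $t=t_j$ for some $j$. At that time
Lemma~\ref{lem:lines} gives $\Lambda^{-j}\leq g\leq2^{-j}$, and $\Sigma g$ is
$g$ times the degree of the node. The second inequality therefore shows that
$G$ has degree less than $\Lambda^j$. By Lemmas~\ref{lem:safe} and
\ref{lem:block}, at time $t_j$ the GNN represents the result of running
$P_{2^j}$. By the third inequality, that result has $\bok=1$ at all nodes. By
Lemma~\ref{lem:program}, the represented bit $b_\varphi$ is the truth value of
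$\varphi$. At time $t+1$ the coordinate $\outp$ is thus within $\eps$ of
$\frac12$ where $\varphi$ holds, and within $\eps$ of $-\frac12$ elsewhere.

Next we show that the run halts. Let $j$ be least with $2^j\geq n/\gamma$. The
degree of $G$ is at most $n$, and $n<2^j\leq\Lambda^j$. By the same three
lemmas, at time $t_j$ all nodes have $|\bok-1|\leq3\eps$. They also have
$|f-1|\leq\eps$ and $0\leq\Sigma g\leq n2^{-j}\leq\gamma$. All three arguments
of $\beta$ lie in $[-\gamma,\gamma]$, so $\hlt\geq3(1-\gamma)-\frac52>0$ at
time $t_j+1$.

Epoch $i$ lasts $\rho_i+O(2^{id}\,i)$ rounds. If $\sigma$ is uniformly
continuous, then $\rho_i$ is constant, and the first $j$ epochs last
$O(n^d\log n)$ rounds in total. For polynomial $\sigma$, Appendix~\ref{app:poly}
modifies the line $z$ so that $\rho_i=3$ suffices, which gives the same bound.
\end{proof}

\begin{remark}
\label{rem:tight}
Proposition~\ref{prop:wait} is tight. If $\varphi$ has no fixpoints, then $P_k$
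does not depend on $k$ and always ends with $\bok=1$. We may then keep only the
epochs $j=1,2,4,8,\dots$. For polynomial or uniformly continuous $\sigma$ as in
Theorem~\ref{thm:main}, epoch $j$ lasts $O(j)$ rounds. On a graph of degree
$\Delta\geq2$ the run halts once $2^j\geq\Delta/\gamma$, hence within
$O(\log\Delta)$ rounds.
\end{remark}

\begin{remark}
\label{rem:bounded}
On graphs of degree at most a fixed $\Delta\geq1$, no peak is needed. If all
bits are kept within $1/(4\Delta)$ of $0$ or $1$, then the sum of $\bmsg$ over
the neighbours is within $\frac14$ of the count, and all inputs stay in a fixed
cube. Lemmas~\ref{lem:terms} and \ref{lem:lines} then execute one instruction
per round, with $\hlt'\approx\theta(f)\,\theta(\bok)-\frac12$. So $\sin$
expresses \mml\ on every class of bounded degree, and Theorem~\ref{thm:alias} is
due to unbounded degree alone.
\end{remark}

\section{Concluding remarks}
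\label{sec:conclusion}

The expressive power that Bollen et al.\ found in halting GNNs does not depend
on the exact bits that ReLU provides. A GNN that may wait needs only some
curvature and a way to notice that a degree is still too large. Among tame
activations this excludes only the affine ones. Among bounded, uniformly
continuous, curved activations it excludes exactly those that alias.

We have not classified all continuous activations. The construction needs
smoothness on some interval. The lower bound for aliasing needs uniform
continuity, and it uses the fact that the sum enters the network only through
the activation, without a skip connection. We also do not know whether every
activation covered by Theorem~\ref{thm:main} admits a polynomial halting time.

Finally, our results concern expressiveness over the reals. The control lines
are expanding, so running the GNN for $T$ rounds requires their initial values
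to $\Omega(T)$ digits. It would be interesting to know for which activations
the theorem holds with rational parameters, or with $O(\log n)$ digits of
precision as in the ReLU case.

\appendix

\section{A fast reset for polynomial activations}
\label{app:poly}

Let $\sigma$ be a polynomial of degree at least two. Corrupted data can now grow
doubly exponentially with time, so the reset of Section~\ref{sec:implementing}
may take exponentially long. We replace the line $z$ by one whose accuracy
improves faster still.

Suitable finite differences of $\sigma$ are polynomials of degree one and two.
So $x$, $x^2$ and $xy$ are exact $\sigma$-networks of depth one, and the
$\sigma$-networks are precisely the polynomial maps. We may therefore change one
rule of $\Phi$ and add a coordinate without affecting the other rules.

The rules for the data coordinates vanish for $z=0$, so they are divisible by
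$z$. Choose an integer $M\geq1$ with the following property. Whenever all inputs
have absolute value at most $S$, where $S\geq2$, every rule of $\Phi$ is bounded
by $S^M$ and every data rule by $|z|\,S^M$. Add a coordinate $Z$, and use the
rules
\[ Z'=Z^{2M+2},\qquad z'=Z\,z\,(1-z). \]
Initialise $Z$ so that its value at time $t$ is $Z_t=\Lambda^{3(2M+2)^{t+1}}$.

Since $Z_t\geq C$, the images of $I_0$ and of $I_1$ under $z\mapsto Z_tz(1-z)$
both contain $I_0\cup I_1$. As in Lemma~\ref{lem:lines}, some initial value
makes $z$ follow the schedule. Whenever $z$ is off,
\[ z_t=\frac{z_{t+1}}{Z_t(1-z_t)}\leq\frac{2}{Z_t}. \]
Consider a graph of degree at most $B=\Lambda^j$. Apart from $Z$ and its sum,
all inputs at time $t$ are bounded by $S_t=B^{2(M+1)^t}$. Indeed, $2B\leq S_0$
and $B\,S_t^M\leq S_{t+1}$. For $t\geq T_j$ we have $j\leq2^{t+1}$, also for the
schedule of Remark~\ref{rem:tight}. If $z$ is off at such a time, every data
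output is therefore bounded by
\[ z_t\,S_t^M\leq\frac{2}{Z_t}\,\Lambda^{2j(M+1)^{t+1}}
   \leq\frac{2}{Z_t}\,\Lambda^{2(2M+2)^{t+1}}\leq1 . \]
This bound, at the times $T_j$ and $T_j+1$, is all that Lemma~\ref{lem:safe}
takes from \eqref{eq:reset}. Hence $\rho_j=3$ suffices, and the rest of the
proof is unchanged.

\section{Piecewise affine activations}
\label{app:pl}

\begin{proposition}
\label{prop:pl}
Let the activation $\sigma$ be piecewise affine with finitely many pieces, and
not affine. Then $\sigma$ is adequate, with halting time $O(n^d)$.
\end{proposition}
\begin{proof}
Let $x_0$ be a point where the slope changes. On any bounded range and for small
$h$, the expression $\sigma(x_0+hx)+\sigma(x_0-hx)-2\sigma(x_0)$ is a fixed
nonzero multiple of $|x|$. A piece with nonzero slope gives the identity on that
range. So every ReLU network is reproduced exactly, on any bounded set, by a
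$\sigma$-network.

For small $h$, the function $E(y)=\sigma(y+h)+\sigma(y-h)-2\sigma(y)$ is nonzero
at $x_0$. It vanishes outside a bounded set. For large $M$ and integers $N$ and
$i$, the value $E(x_0+M(N-i))/E(x_0)$ is therefore $1$ if $N=i$ and $0$
otherwise. If the program bits are exact, one layer thus computes all the tests
``count $\geq i$'' from the sum of $\bmsg$, whatever the degree. The same layer
passes on the node's own coordinates, which are bounded.

For the lines, use the map $y\mapsto\frac32-3|y-\frac12|$. It sends each of
$[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. As in Lemma~\ref{lem:lines}, every
sequence of these two intervals is followed by some orbit. A ReLU network rounds
the lines exactly and computes Boolean functions exactly. The GNN can therefore
keep the label and execute $P_2,P_4,P_8,\dots$ at one instruction per round.
After each program we insert one round in which the line $f$ is on. We set
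$\hlt'=f\wedge\bok$, with $f$ rounded, and $\outp'=b_\varphi$. By
Lemma~\ref{lem:program} this GNN defines $\varphi$ and halts within $O(n^d)$
rounds.
\end{proof}

\end{document}
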